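# Ideal denoising with symmetric unimodal noise: soft thresholding against all estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric noise with finite variance, Averkamp and Houdré computed the best ratio $\Lambda_n$ between the risk of soft thresholding and the ideal risk. We show that if the noise is iid with a symmetric unimodal density, no estimator has a ratio below $\Lambda_n-3\Lambda_n^{2/3}-1$. No further tail condition is needed, and the exponent is optimal. For smooth power tails the gap tends to zero. For densities proportional to $\exp(-|x|^\alpha)$, $0<\alpha<1$, it has exact order $(\log n)^{2-1/\alpha}$. We also find the asymptotically exact ratio when symmetric unimodal noise, with a regularly varying tail of index $-\nu<-2$, is added before a periodized transform based on the Haar wavelet or on a continuous compactly supported wavelet.

## 1 Introduction

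A statistician who knew which coefficients of a signal exceed the noise level would keep those and discard the others. The ideal method of Donoho and Johnstone [8] judges an estimator by how closely it matches this oracle, uniformly over all signals. Its simplest tool is soft thresholding, $T_\lambda(x)=(|x|-\lambda)_+\operatorname{sgn}(x)$. We ask how much any other estimator can gain when the noise is not normal.

We observe $X=f+e\in\mathbb R^n$, where the $e_i$ are iid and symmetric, with a known law of variance $\sigma^2\in(0,\infty)$. The letter $e$ also denotes a single copy of the noise. For an orthogonal matrix $W$, let $\theta=Wf$, $Y=WX$ and

$$
B(\theta)=\sigma^2+\sum_l\min(\theta_l^2,\sigma^2),\qquad
R_n(W)=\inf_{\hat\theta}\sup_{\theta\in\mathbb R^n}\frac{E\|\hat\theta-\theta\|^2}{B(\theta)},
$$

where the infimum is over all estimators. When $W$ is the identity we write $R_n$.

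Let $\Pi(\lambda)=E(|e|-\lambda)_+^2$. For real $N>0$, define $\lambda_N>0$ and $\Lambda_N$ by

$$
(N+1)\Pi(\lambda_N)=\lambda_N^2+\sigma^2,\qquad
\Lambda_N=\frac{N\Pi(\lambda_N)}{\sigma^2}=\frac{N(\lambda_N^2+\sigma^2)}{(N+1)\sigma^2}. \tag{1.1}
$$

Averkamp and Houdré [1, Theorem 2.1] proved that, for $W$ the identity and $n\ge4$, the threshold $\lambda_n$ is optimal for soft thresholding and gives the ratio $\Lambda_n$. Thus $R_n\le\Lambda_n$.

Much less is known in the other direction. For normal noise $R_n\sim\Lambda_n$ by [8], and related sparse normal problems are studied in [3] and [10]. Theorems 3.1 and 3.4 of [1] extend this equivalence to densities $\exp(-h)$ with $h$ even and increasing, under growth conditions which exclude power and lognormal tails. For wavelet transforms, [1, Theorem 3.7] gives a lower bound with an unspecified constant. Among later works, [2] treats heavy tails over smoothness classes. The rates for sparse vectors, in the worst case over classes of noise laws, are found up to constants in [6].

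We show that, for unimodal noise, the tail conditions can be removed altogether. The lower bounds in [1] and [8] use priors whose nonzero values all have the same size. Our prior spreads its mass along the tail of the noise, with weights chosen to make soft thresholding nearly Bayes. The general strategy of looking for a Bayes rule with constant risk on the support of the prior is classical; see [9] and [3].

Section 2 gives a bound valid for every symmetric unimodal density and every $n\ge4$. Section 3 finds the order of $\Lambda_n-R_n$ for smooth heavy tails. For Student noise with $\nu>3$ degrees of freedom, for example, $\Lambda_n$ has order $n^{2/\nu}$ while $\Lambda_n-R_n$ has order $n^{-1/\nu}$. Section 4 treats wavelet transforms of unimodal noise with regularly varying tails. There (1.1) again gives the exact asymptotics, but at a different sample size.

In the proofs we rescale so that $\sigma=1$, except in Remarks 2.4 and 2.5. For a measurable $d:\mathbb R\to\mathbb R$, let $r_d(t)=E(d(t+e)-t)^2$. Applying $d$ to each coordinate gives

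$$
R_n\le\sup_t\frac{r_d(t)}{\sigma^2/n+\min(t^2,\sigma^2)}. \tag{1.2}
$$

The positive constants $c,C$ may depend on the noise law and on the wavelet, but not on $n$ or $\theta$.

## 2 The ideal method and arbitrary estimators

We call the noise *unimodal* if it has an even density $p$ which is nonincreasing on $(0,\infty)$.

**Theorem 2.1** *For every unimodal noise with finite variance and every $n\ge4$,*

$$
\Lambda_n-3\Lambda_n^{2/3}-1\le R_n\le\Lambda_n .
$$

*In particular, $R_n/\Lambda_n\to1$ whenever the noise is unbounded.*

The proof rests on a lemma which will be used in all three sections. For an integrable $w\ge0$, write $|w|=\int w$ and

$$
\mathcal J_w(d)=n\,r_d(0)+\int r_d(t)w(t)\,dt .
$$

**Lemma 2.2** *Let $\sigma=1$ and $M\in(0,\infty]$. Let $b$ satisfy $n^{-1}\sum_{l,i}\min(|tW_{li}|,1)\le b$ for all real $t$ with $|t|\le M$. If $w$ vanishes for $|t|>M$, then*

$$
R_n(W)\ge\frac{\inf_d\mathcal J_w(d)}{1+(b+1/n)|w|}. \tag{2.1}
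$$

*If the noise is unimodal, then for $0<a<\lambda<M$,*

$$
R_n(W)\ge P(|e|\le a)\,\min\Big\{nE\big[(|e|-\lambda)_+^2;\,|e|\le M\big],\ \frac{(\lambda-a)^2}{b+1/n}\Big\}. \tag{2.2}
$$

**Proof:** Let the $f_i$ be iid with law $(n\delta_0+w(t)dt)/(n+|w|)$. By independence and the orthogonality of $W$, the Bayes risk for estimating $\theta$ is $n\inf_d\mathcal J_w(d)/(n+|w|)$. The function $\min(|x|,1)$ is subadditive and dominates $\min(x^2,1)$, so

$$
EB(\theta)\le1+\frac{nb|w|}{n+|w|}.
$$

The Bayes risk is at most $R_n(W)\,EB(\theta)$, and (2.1) follows.

For (2.2), let $\rho=\lambda-a$ and

$$
A(t)=np(|t|+a)\mathbf 1_{\{\rho<|t|\le M-a\}},\qquad w(t)=A(t)\frac{|t|-\rho}{\rho}.
$$

If $|y|\le a$, then $np(t+y)\ge A(t)$, and hence $nr_d(0)\ge\int A(t)d(t+y)^2dt$. Integrating in $y$ gives

$$
\mathcal J_w(d)\ge\int_{-a}^a\int\Big[A(t)d(t+y)^2+w(t)\big(d(t+y)-t\big)^2\Big]dt\;p(y)\,dy .
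$$

The bracket is smallest when $d(t+y)=T_\rho(t)$, and it then equals $A(t)(|t|-\rho)^2+\rho^2w(t)$. Therefore

$$
\mathcal J_w(d)\ge P(|e|\le a)\Big(nE\big[(|e|-\lambda)_+^2;\,|e|\le M\big]+\rho^2|w|\Big).
$$

Insert this in (2.1), and bound the quotient of the two sums below by the smaller of the two termwise quotients. $\square$

**Proof of Theorem 2.1:** The upper bound is [1, Theorem 2.1]. If $\lambda_n\le1$, the lower bound is negative. Otherwise apply (2.2) with $M=\infty$, $b=1$, $\lambda=\lambda_n$ and $a=\lambda^{1/3}$. By (1.1) the second term of the minimum is the smaller one. Chebyshev's inequality then gives

$$
R_n\ge\frac{n}{n+1}\lambda^2\big(1-\lambda^{-2/3}\big)^3\ge\frac n{n+1}\big(\lambda^2-3\lambda^{4/3}\big)\ge\Lambda_n-1-3\Lambda_n^{2/3}.
$$

For unbounded noise $\Pi$ never vanishes, so $\Lambda_n\to\infty$. $\square$

**Remark 2.3** Suppose that the noise is a variance mixture of normal laws, with finite variance, and that $n\ge4$. By [1, Theorems 2.5 and 2.6], soft thresholding at $\lambda_n$ has ratio at most $\Lambda_n$ for every orthogonal $W$. These mixtures are unimodal, so Theorem 2.1 also holds for them with $\sup_WR_n(W)$ in place of $R_n$.

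**Remark 2.4** The exponent $2/3$ cannot be lowered. Let $a$ be large and $M=a^3$. Mix the uniform laws on $[-M,M]$, $[-4a,4a]$ and $[-1,1]$, giving the first two the weights $M^{-2}$ and $a^{-2}$. Then $1\le\sigma^2\le6$, and $\sigma^2\Lambda_n\to M^2+\sigma^2$ as $n\to\infty$.

Let $d$ be odd, zero on $[0,M]$, the identity on $[M+1,\infty)$, and linear in between. For $|t|\le\sigma$ only the first component can make $d(t+e)$ nonzero, so

$$
r_d(t)\le2t^2+2M^{-2}(M+1)^2t^2\le10t^2 .
$$

For all $t\ge0$ we have $r_d(t)\le\sigma^2+t^2P(t+e\le M+1)$. The last term is at most

- $(M-a)^2$, if $t\le M-a$;
- $(M+1)^2(1-1/(4a^2))$, if $M-a<t\le M+1$;
- $8M^2/9$, if $M+1<t\le4M/3$;
- an absolute constant, if $t>4M/3$, by Chebyshev's inequality.

By (1.2), $\sigma^2R_n\le M^2-a^4/5$ for all $n$. For large $n$, the gap $\Lambda_n-R_n$ is thus at least an absolute positive multiple of $\Lambda_n^{2/3}$, and $\Lambda_n$ is as large as we like.

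**Remark 2.5** Unimodality cannot simply be dropped. Let $e$ be uniform on the union of $[-1,1]$ and the intervals $\pm[2^j,2^j+2^{-9j}]$, $j\ge1$. Let $K$ be the union of $[-2,2]$ and the intervals $\pm[2^j-8^{-j},2^j+2\cdot8^{-j}]$, and set $d(x)=x\mathbf 1_{\{x\notin K\}}$. The density is bounded and $\int_Kx^2dx<\infty$, so $r_d$ is bounded. For $|t|\le1$,

$$
r_d(t)\le2t^2+C\sum_{j:\,8^{-j}<|t|}2^{-7j}\le Ct^2 .
$$

Hence $R_n$ stays bounded although $\Lambda_n\to\infty$.

## 3 Smooth heavy tails

When the density varies slowly near the threshold, the gap is far smaller than Theorem 2.1 suggests.

**Theorem 3.1** *Let the noise be unimodal with density $p=\exp(-h)$, where $h(x)$ is finite and twice continuously differentiable for large $x$. Assume that, as $x\to\infty$,*

$$
\frac{xh''(x)}{h'(x)}\to\alpha-1,\qquad xh'(x)\to\nu+1,
$$

*with $0\le\alpha<1$ and $2<\nu\le\infty$.*

*(i) If $\nu<\infty$, then $\Lambda_n-R_n\to0$.*

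*(ii) If $3<\nu\le\infty$, then for all large $n$,*

$$
c\,\lambda_nh'(\lambda_n)^2\le\Lambda_n-R_n\le C\,\lambda_nh'(\lambda_n)^2 .
$$

**Proof:** Let $n$ be large, and write $\lambda=\lambda_n$, $m=1/h'(\lambda)$ and $A=np(\lambda)$. The function $h'$ is regularly varying of index $\alpha-1$. Hence $m\to\infty$, and also $m\le\lambda/3$. The derivative $(1/h')'=-h''/h'^2$ eventually lies in $[0,1/\beta]$ for some $\beta>3$. Integration gives

$$
\exp(-y/m)\le\frac{p(\lambda+y)}{p(\lambda)}\le\Big(1+\frac y{\beta m}\Big)^{-\beta},\qquad y\ge0. \tag{3.1}
$$

Since $h'\le C/m$ on $[2\lambda/3,\infty)$, we also have

$$
c\le p(x)/p(t)\le C\qquad\text{for } |t|\ge\lambda,\ |x-t|\le m. \tag{3.2}
$$

*The prior.* Take $w(t)=np(t)(|t|-\lambda)_+/\lambda$. By (3.1), $2Am^2/\lambda\le|w|<\infty$. By (1.1),

$$
\mathcal J_w(T_\lambda)=\Lambda_n\big(1+(1+1/n)|w|\big)-D_1,\qquad
D_1=\int\big(\lambda^2+1-r_{T_\lambda}(t)\big)w(t)\,dt .
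$$

The functional $\mathcal J_w(d)$ is the integral over $x$ of a quadratic polynomial in $d(x)$, with leading coefficient $Q=np+w*p$. Let $\bar x=x-T_\lambda(x)$, so that $|\bar x|\le\lambda$ and $np(x)T_\lambda(x)=\bar xw(x)$. Half the derivative of this polynomial at $T_\lambda(x)$ is

$$
G(x)=np(x)T_\lambda(x)-E\big[(\bar x-e)w(x-e)\big]=E\big[(\bar x-e)\big(w(x)-w(x-e)\big)\big].
$$

Completing the square gives $\inf_d\mathcal J_w(d)=\mathcal J_w(T_\lambda)-D_2$, where $D_2=\int G^2/Q$. Thus (2.1) yields

$$
\Lambda_n-R_n\le\frac{D_1+D_2}{1+(1+1/n)|w|}. \tag{3.3}
$$

We bound $D_1$ and $D_2$ in terms of

$$
U=E\big[|e|^3;\,|e|\le m\big],\qquad V=E\big[(\lambda+|e|)^2;\,|e|>m\big].
$$

*The term $D_1$.* Let $t=\lambda+y$ with $y>0$. The squared error of $T_\lambda(t+e)$ equals $(e-\lambda)^2$ if $e\ge-y$, and is at least $t^2$ otherwise. By symmetry,

$$
\lambda^2+1-r_{T_\lambda}(t)\le E\big[(\lambda+|e|)(|e|-y)_+\big].
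$$

Integrate this against $w$, using $w(\lambda+y)\le Ay/\lambda$ on the event $\{|e|\le m\}$. The result is

$$
D_1\le AU+|w|V. \tag{3.4}
$$

*The term $D_2$.* Write $G=G_1+G_2$, restricting the last expectation in the formula for $G$ to $\{|e|\le m\}$ and to $\{|e|>m\}$.

First note that $w\le CQ$. Indeed, $w\le np$ on $[-2\lambda,2\lambda]$. For $x>2\lambda$ we have $w(x-e)\ge w(x)/2$ on $\{0\le e\le2\}$, an event of probability at least $3/8$. The Cauchy–Schwarz inequality now gives

$$
G_2(x)^2\le CQ(x)\,E\big[(\lambda+|e|)^2\big(w(x)+w(x-e)\big);\,|e|>m\big],
$$

so that $\int G_2^2/Q\le C|w|V$.

For $G_1$, symmetry of the noise and Taylor's formula give

$$
G_1(x)=-\bar x\,(k_2*w'')(x)-(k_1*w')(x),
$$

where $w''$ is the distributional derivative and

$$
k_2(y)=E\big[(e-|y|)_+;\,e\le m\big],\qquad k_1(y)=E\big[e;\,|y|<e\le m\big].
$$

Both kernels are supported in $[-m,m]$, take values in $[0,1]$, and have integral at most $1$.

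The measure $w''$ has atoms of mass $A/\lambda$ at $\pm\lambda$. By (3.2), they contribute at most $CA$ to $\int G_1^2/(np)$. For $t>\lambda$, let $H=h(t)-h(\lambda)$. Concavity gives $(t-\lambda)h'(t)\le H$. Since $|h''|\le h'^2$ and $h'(t)\le1/m$, we obtain

$$
\max\big(\lambda|w''(t)|,\,|w'(t)|\big)\le\frac{2np(t)(1+H)}m .
$$

Jensen's inequality and (3.2), followed by (3.1), show that

$$
\int\frac{G_1^2}{np}\le CA+\frac{CA}{m^2}\int_\lambda^\infty(1+H)^2\exp(-H)\,dt
\le CA+\frac{CA}{m^2}\int_0^\infty\Big(1+\frac y{\beta m}\Big)^{-\beta/2}dy\le CA .
$$

Hence $D_2\le CA+C|w|V$. Together with (3.3) and (3.4), this gives

$$
\Lambda_n-R_n\le C\frac{\lambda}{m^2}(1+U)+CV. \tag{3.5}
$$

If $\nu<\infty$, then $m\sim\lambda/(\nu+1)$. Finite variance implies $U=o(\lambda)$ and $V\to0$, which proves (i). If $3<\nu<\infty$, then $E|e|^3<\infty$, so $U=O(1)$ and $V=O(1/\lambda)$. If $\nu=\infty$, all moments are finite and $m\ge\lambda^{(1-\alpha)/2}$, so the same two estimates hold. This proves the upper bound in (ii).

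*A better estimator.* Fix a nonzero $C^2$ function $\chi$, supported in $[1,2]$, with $0\le\chi\le1$. Since $p>0$ and $h'\to0$, there is an $\varepsilon\in(0,1)$ such that

$$
\varepsilon P(e\in I)\le P(e\in I-3)\qquad\text{for every interval $I$ of length }1. \tag{3.6}
$$

For a small constant $\eta>0$, set

$$
\rho=\lambda-\eta/m^2,\qquad d(x)=T_\rho(x)-\varepsilon\operatorname{sgn}(x)\chi(|x|-\rho).
$$

Let $t\ge0$ and $x=t+e$. The squared error of $T_\rho(x)$ never exceeds $(e-\rho)^2$, and it falls short of this by at least $2t$ when $x\in[\rho-2,\rho-1]$. Replacing $T_\rho$ by $d$ can increase the squared error only when $x\in[\rho+1,\rho+2]$, and then by at most $2\varepsilon t$. By (3.6) and symmetry, $r_d\le\rho^2+1$ everywhere.

The odd function $d$ and the derivative of $d^2$ are Lipschitz, uniformly in $n$. By symmetry of the noise, $r_d(t)\le r_d(0)+Ct^2$. Thus (1.2) gives

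$$
R_n\le\max\Big\{nr_d(0),\ C,\ \frac n{n+1}(\rho^2+1)\Big\}. \tag{3.7}
$$

By (3.1) and (3.2), $E(|e|-\rho)_+\le Cp(\lambda)m^2$ and $\Pi(\lambda)\le Cp(\lambda)m^3$. The first estimate gives

$$
r_d(0)\le\Pi(\rho)-2\varepsilon p(\lambda+2)\int\chi\le\Pi(\lambda)+(C\eta-c)p(\lambda),
$$

with constants independent of $\eta\le1$. For small $\eta$, we conclude that $nr_d(0)\le\Lambda_n-cA$. The second estimate gives $A\ge c\Lambda_n/m^3\ge c\lambda/m^2$. All three terms in (3.7) are therefore at most $\Lambda_n-c\lambda/m^2$ for large $n$. $\square$

**Remark 3.2** The hypotheses hold for Student densities with $\nu>2$ degrees of freedom, and for $h(x)=c_1+c_2\log^2(1+|x|)$ with $c_2>0$. In both cases $\Lambda_n-R_n\to0$. They also hold for densities proportional to $\exp(-|x|^\alpha)$, $0<\alpha<1$. There $\lambda_n\sim(\log n)^{1/\alpha}$ by [1, Theorem 3.1], so the gap has exact order $(\log n)^{2-1/\alpha}$. In this family it tends to zero if and only if $\alpha<1/2$.

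## 4 Heavy tails and the wavelet transform

Let $n$ be a power of two, and let $W_n$ be the full periodized transform of an orthonormal multiresolution analysis [7]. Its scaling function $\phi$ and wavelet $\psi$ are compactly supported, and are either continuous or those of Haar. Let $s$ be the Lebesgue measure of the support of $\psi$; for Haar, $s=1$.

**Theorem 4.1** *Let the noise be unimodal, with $P(|e|>x)$ regularly varying of index $-\nu$, where $\nu>2$. Then*

$$
R_n(W_n)\sim\frac{\Lambda_{nb_n}}{b_n},\qquad b_n=\frac{2s}{\nu}\log_2n .
$$

*In particular, if $P(|e|>x)\sim Kx^{-\nu}$, then*

$$
R_n(W_n)\sim\frac1{\sigma^2}\Big(\frac{2Kn}{(\nu-1)(\nu-2)}\Big)^{2/\nu}\Big(\frac{2s}\nu\log_2n\Big)^{2/\nu-1}.
$$

The number $b_n$ counts the large wavelet coefficients of a typical spike of height $n^{1/\nu}$. A signal can imitate an outlier only by adding about $b_n\sigma^2$ to the benchmark. The optimal estimator will therefore shrink isolated spikes in the data before it thresholds the coefficients. Treating outliers first is an established practice [5], [11]. What is needed here is the exact amount of shrinkage.

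We number the levels from the finest one. Level $j\ge1$ has $n2^{-j}$ rows, which are the $n$-periodizations of

$$
i\mapsto2^{-j/2}\int\psi\big(2^{-j}(x+i)-k\big)\phi(x)\,dx, \tag{4.1}
$$

where $\int\phi=1$. These rows sum to zero. The one remaining row is constant, and we attach it to the top level. A row of level $j$ has entries bounded by $C2^{-j/2}$ and is supported on an arc of at most $C2^j$ points of $\mathbb Z/n\mathbb Z$. Each point lies in at most $C$ such arcs per level.

**Lemma 4.2** *(i) A row of level $j$ has at most $(s+o(1))2^j$ nonzero entries, as $j\to\infty$.*

*(ii) For each $i$ there is a row $l(i)$, of level at most $C$, with $|W_{l(i),i}|\ge c$.*

*(iii) Let $J\to\infty$, $2^J/n\to0$ and $\eta_n\to0$. Let $N_i$ count the rows of level at most $J$ with $|W_{li}|>\eta_n2^{-J/2}$. For large $n$, $N_i\ge cJ$ for all $i$. Moreover, $N_i\ge(1-o(1))sJ$ for all but $o(n)$ indices.*

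**Proof:** A nonzero value in (4.1) requires $2^{-j}i-k$ to be within $C2^{-j}$ of the compact support of $\psi$. This proves (i).

Subtract from the $i$th unit vector its projection on the levels $1,\dots,j$, where $0\le j<\log_2n$. The remainder has sum $1$ and at most $C2^j$ nonzero entries. Its squared norm, which is the sum of the $W_{li}^2$ over the levels above $j$, is thus at least $c2^{-j}$. The levels above $j+j_1$ contribute at most $C2^{-j-j_1}$. So, for a large fixed $j_1$, some row with level in $(j,j+j_1]$ has $|W_{li}|\ge c2^{-j/2}$. This proves (ii) and the first claim in (iii).

For Haar, $N_i=J$ eventually. Let $\psi$ be continuous. We first check that $\psi\ne0$ almost everywhere on its support. The restrictions to $[0,1]$ of the integer translates of $\phi$ span a finite dimensional space. By Fatou's lemma and compactness of its unit sphere, every nonzero element of this space is nonzero on a set of measure at least $c$. After rescaling, the restriction of $\psi$ to any dyadic interval of length at most $1/2$ belongs to this space. Hence $\psi$ vanishes in a neighbourhood of each nondyadic density point of its zero set, as required.

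Now let $g(x)=\#\{k\in\mathbb Z:|\psi(x-k)|>2\eta\}$, so that $\int_0^1g\to s$ as $\eta\to0$. Fix $\eta$. By (4.1) and uniform continuity there is a $j_0$ such that, for large $n$ and all $u\in[0,1)$,

$$
N_i\ge\sum_{j=j_0}^Jg\big(2^{-j}(i+u)\big).
$$

If $i$ and $u$ are uniform and independent, then $2^{-J}(i+u)$ is uniform modulo $1$. By the ergodic theorem for the doubling map, the sum divided by $J$ tends to $\int_0^1g$ in probability. Letting $\eta\to0$ finishes the proof. $\square$

**Proof of Theorem 4.1:** Write $L=\log n$, $\lambda=\lambda_{nb_n}$ and $R=\Lambda_{nb_n}/b_n$. Karamata's theorem [4, Section 1.5] gives

$$
\Pi(x)\sim\frac{2x^2P(|e|>x)}{(\nu-1)(\nu-2)},\qquad
E[e^2;|e|>x]\sim\frac{\nu x^2P(|e|>x)}{\nu-2}. \tag{4.2}
$$

With (1.1), this shows that the second formula of the theorem follows from the first, and that

$$
R=n\Pi(\lambda)\sim\lambda^2/b_n,\qquad\lambda=n^{1/\nu+o(1)} .
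$$

*The lower bound.* Apply (2.2) with $a=\sqrt\lambda$ and $M=\lambda L$. By Lemma 4.2(i), level $j$ contributes at most $\min\{s+o(1),\,CM2^{-j/2}\}$ to the average defining $b$, where $o(1)$ refers to $j\to\infty$. The constant row contributes at most $1$. We can therefore take $b\sim2s\log_2M\sim b_n$. By (4.2), $E[e^2;|e|>M]=o(\Pi(\lambda))$. Both terms of the minimum in (2.2) are thus $(1-o(1))R$.

*The estimator.* Set

$$
\kappa=\exp(\sqrt L),\qquad\tau=\sqrt R/L^2,\qquad J=\lfloor\log_2(R/\kappa^3)\rfloor,
$$

so that $sJ\sim b_n$. Let $D=C2^J$ bound the lengths of the arcs of level at most $J$. Let $I_i$ be the set of rows of level at most $J$ with $W_{li}\ne0$, and let $v_i=(W_{li})_{l\in I_i}$. Then $|I_i|\le CL$ and $\|v_i\|^2=1-O(2^{-J})$. Define

$$
N_i=\#\{l\in I_i:\tau|W_{li}|>3\kappa\},\qquad\rho_i=\sqrt{RN_i}\le C\sqrt{RL}.
$$

Since $\kappa2^{J/2}/\tau\to0$, Lemma 4.2(iii) applies. It gives $\rho_i\ge c\lambda$ for all $i$, and $\rho_i\ge(1-o(1))\lambda$ for all but $o(n)$ indices. As $\Pi$ is regularly varying,

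$$
\sum_i\Pi(\rho_i)\le(1+o(1))R. \tag{4.3}
$$

Let $x_i=\langle Y_{I_i},v_i\rangle/\|v_i\|^2$ be the least squares height of a spike at $i$. Call $i$ a *candidate* if

$$
|x_i|>\tau\qquad\text{and}\qquad\|Y_{I_i}-x_iv_i\|\le\kappa .
$$

A candidate is *accepted* if no other candidate lies within distance $D$. The sets $I_i$ of accepted points are then disjoint. Put $u_i=T_\tau(x_i)-T_{\tau+\rho_i}(x_i)$ if $i$ is accepted, and $u_i=0$ otherwise, so that $|u_i|\le\rho_i$. The estimator is

$$
\hat\theta=T_{2\tau L}\big(W_n(X-u)\big).
$$

*A first reduction.* Split the noise as $e=e'+e''$, where $e_i''=T_\tau(e_i)$. The $e_i'$ are independent, symmetric and bounded by $\tau$, with variance at most $1$. By Bernstein's inequality, each coordinate $z'$ of $W_ne'$ satisfies $P(|z'|>y)\le2\exp(-y/\tau)$ for $y\ge\tau$. We also use the following bound for symmetric $z'$, from the proof of [1, Theorem 2.1]:

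$$
E\big(T_\rho(t+z')-t\big)^2\le\min\big\{t^2+E(|z'|-\rho)_+^2,\ \rho^2+Ez'^2\big\}.
$$

Together they give

$$
E\|T_{2\tau L}(\theta+W_ne')-\theta\|^2\le C\tau^2L^2B(\theta)=o(R)B(\theta).
$$

Let $S=\{l:|\theta_l|>1\}$, so that $1+|S|\le B(\theta)$. Soft thresholding is $1$-Lipschitz. By Minkowski's inequality, it remains to prove that, uniformly in $\theta$,

$$
E\|e''-u\|^2\le(1+o(1))R\,(1+|S|). \tag{4.4}
$$

Call $i$ an *outlier* if $|e_i|>\tau/L$, and *huge* if $|e_i|>\kappa\lambda$. Let $\pi$ be the probability of being an outlier, and let $Z=(|e|+\max_i\rho_i)^2$. Potter's bounds [4, Theorem 1.5.6] and (4.2) give

$$
n\pi\le L^C,\quad nE[Z;\text{outlier}]\le L^CR,\quad nP(\text{huge})\le\kappa^{-1},\quad nE[Z;\text{huge}]=o(R). \tag{4.5}
$$

Since $\nu>2$, it follows that $D\pi\le n^{-c}$.

Let $\mathcal D$ be the set of points within distance $D$ of the support of a row in $S$ of level at most $J$. This set is deterministic, and $|\mathcal D|\le CD|S|=o(R)|S|$.

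*Points in $\mathcal D$.* Here $E\sum_{i\in\mathcal D}e_i''^2\le|\mathcal D|$, so only $u$ has to be controlled. Let $z=W_ne$. We sort the accepted points of $\mathcal D$ into three classes.

First come those for which the support of the row $l(i)$ contains an outlier. Their expected number is at most $C\pi|\mathcal D|=o(1/L)|S|$.

For every other accepted point, $|\theta_{l(i)}|\ge c\tau-\kappa-C\tau/L>1$. Such a point lies in the deterministic set $\{i:l(i)\in S\}$, which has at most $C|S|$ elements. The second class consists of those with $\|z_{I_i}\|>\kappa$. By Markov's inequality, its expected size is at most $C|S|L/\kappa^2=o(1/L)|S|$.

For a point in the remaining class, each of the rows counted by $N_i$ satisfies $|\theta_l|\ge\tau|W_{li}|-2\kappa>1$. Since the sets $I_i$ are disjoint, the $N_i$ of this class add up to at most $|S|$.

Now $u_i^2\le RN_i\le CRL$. The first two classes contribute $o(R)|S|$ to $E\sum u_i^2$, and the third contributes at most $R|S|$. Therefore

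$$
E\sum_{i\in\mathcal D}(e_i''-u_i)^2\le(1+o(1))R|S|. \tag{4.6}
$$

*Points outside $\mathcal D$.* Let $i\notin\mathcal D$, and let $k$ be within distance $D$ of $i$. Then $I_k\cap S=\emptyset$, so $\|\theta_{I_k}\|\le C\sqrt L$. The projection on the levels at most $J$ has bandwidth at most $D$. Its off-diagonal entries are $O(2^{-J})$, because they are the negatives of those of the complementary projection. Hence

$$
|x_k|\le|e_k|+C\sqrt L+C2^{-J}\sum_{0<\operatorname{dist}(k,k')\le D}|e_{k'}|. \tag{4.7}
$$

Call $i$ *quiet* if, within distance $2D$ of $i$, there is at most one outlier and no huge point. If $i$ is quiet and $k$ is not an outlier, then (4.7) gives $|x_k|\le C\tau/L$, so $k$ is not a candidate. There are three cases.

(a) The point $i$ is not an outlier. Then $e_i''=0$, and $u_i=0$ if $i$ is quiet. Accepted points are more than $D$ apart. So each huge point, and each pair of outliers within distance $4D$, accounts for at most five accepted points which are not quiet. By (4.5), this case contributes at most

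$$
CRL\big(nD\pi^2+nP(\text{huge})\big)=o(R).
$$

(b) The point $i$ is a quiet outlier, and $\|z_{I_i}-e_iv_i\|\le\kappa/2$. Then $\|Y_{I_i}-e_iv_i\|\le\kappa$. The least squares residual is thus at most $\kappa$, and $|x_i-e_i|\le2\kappa$. No other candidate lies within distance $D$. So $u_i=T_\tau(x_i)-T_{\tau+\rho_i}(x_i)$, both sides being zero if $|x_i|\le\tau$. The function $T_\tau-T_{\tau+\rho_i}$ is $1$-Lipschitz, and hence

$$
|e_i''-u_i|\le(|e_i|-\rho_i)_++2\kappa .
$$

Since $\kappa^2n\pi=o(R)$, (4.3) shows that this case contributes at most $(1+o(1))R$.

(c) The point $i$ is any other outlier. Then $i$ is huge, or another outlier lies within distance $2D$, or $\|z_{I_i}-e_iv_i\|>\kappa/2$. The union of the last two events is independent of $e_i$, and has probability at most $CD\pi+CL/\kappa^2$. By (4.5), this case contributes $o(R)$.

Adding these three contributions to (4.6) proves (4.4). $\square$

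**Remark 4.3** In the setting of Theorem 4.1, soft thresholding of $Y$ cannot reach the optimal order, even with a separate deterministic threshold for each coefficient. Take $\sigma=1$. Let $\rho$ be the largest threshold at the finest level, and $\gamma$ the largest absolute entry in a row of that level. One very large coefficient forces a ratio of at least $\rho^2/2$. At $\theta=0$, Jensen's inequality forces a ratio of at least $(n/2)\gamma^2\Pi(\rho/\gamma)$. One of these two numbers is at least $c\Lambda_n$. On the other hand, $R/\Lambda_n=\Pi(\lambda_{nb_n})/\Pi(\lambda_n)\to0$ by (4.2).

## 5 Concluding remarks

Equation (1.1) was introduced in [1] to tune one family of estimators. For unbounded unimodal noise with finite variance, it gives the asymptotic value of the whole minimax problem for iid coefficients. For smooth power tails it gives that value up to a vanishing additive error.

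Several limits of these results should be noted. All the estimators use the noise law. For bounded noise Theorem 2.1 still holds, but $\Lambda_n$ stays bounded and no asymptotic equivalence follows. Theorem 3.1(ii) identifies the order of the gap but not its constant, and Theorem 4.1 does not cover the boundary case $\nu=2$.
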